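# A short proof of Ekeland's variational principle for variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bao, Eichfelder, Soleimani and Tammer gave three Ekeland-type principles for vector optimization with a variable ordering structure: two for approximately minimal solutions (the solid and the nonsolid case) and one for approximately nondominated solutions. We treat all three by one elementary construction on nested closed sets. It uses no earlier variational principle and no theory of scalarization functionals. The nonsolid and the nondominated principles are obtained in full, without their boundedness assumptions. In the solid case we take the level sets in the semicontinuity assumption relative to the value at the starting point, as the original proof also requires. An example shows that this principle is false with the uncentered level sets of the original preprint.

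**Key Words:** Vector optimization, Variable ordering structure, Ekeland's variational principle, Approximate solutions, Level sets.

**Mathematics subject classifications:** 90C29, 90C26, 49J53.

## 1 Introduction

Ekeland's principle [7] replaces an approximate minimizer of a lower semicontinuous function on a complete metric space by a nearby exact minimizer of a perturbed function. Following work of Soleimani [11], Bao, Eichfelder, Soleimani and Tammer [1] extended it to vector problems in which the ordering set varies from point to point. We work throughout in their setting.

**(A1)** $X$ is a Banach space, $\Omega\subset X$ is nonempty and closed, $Y$ is a real topological linear space, $f:X\to Y$, and $\varepsilon\ge0$.

**(A2)** $k^0\in Y\setminus\{\mathbf 0\}$, and every value of $C:Y\rightrightarrows Y$ is a closed set with $\mathbf 0\in\operatorname{bd}C(y)$ and $C(y)+[0,+\infty)k^0\subset C(y)$.

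The problem is

$$\varepsilon k^0\text{–Min}\quad f(x)\quad\text{subject to }x\in\Omega\text{ with respect to }C.\tag{VVOP}$$

Our aim is a single short proof of the variational principles of [1], whose statements and numbering we take from the preprint. They are proved there in three different ways.

- Theorem 3.8 (minimal solutions, solid case) combines the scalar Ekeland principle with properties of the scalarization functional of [8].
- Theorem 3.12 (minimal solutions, nonsolid case) applies the vector principle of Bao and Mordukhovich [2] on an auxiliary set and then extends the conclusion to $\Omega$.
- Theorem 4.7 (nondominated solutions) uses four lemmas on a second functional, followed by the scalar principle.

The closest later proofs also have two layers, a scalarization and a general principle applied to it. Bao, Mordukhovich, Soubeyran and Tammer [3, Theorem 3.4] shorten the solid case, still invoking the properties of the functional and the scalar principle. Durea, Günther, Strugariu and Tammer [6, Theorem 3.1] apply the scalar principle to nondominated solutions for cone-valued structures. For a fixed convex cone, Qiu [10, Theorem 4.2] combines an order principle with a generalized scalarization functional. The last two results already dispense with boundedness assumptions.

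Here we work directly with the sets of points that improve the starting value by at least $tk^0$. Lemma 2.1, proved from completeness alone, selects a point in these sets. The solid and nonsolid cases then follow together by adding two vectors. No functional has to be shown finite, semicontinuous, bounded below or monotone.

The selection method is classical. The order on $X\times\mathbb R$ goes back to Bishop and Phelps [4] and Ekeland [7], and the choice of almost maximal successors is as in Brezis and Browder [5]. Göpfert and Tammer [9] already used a maximal point argument to obtain a vector principle for a fixed cone without the scalar one. Our contribution is the reduction of all three principles to one use of this method, together with a correction to the solid case.

Section 2 contains the construction. Section 3 treats minimal solutions and gives the example that makes the correction necessary. Section 4 treats nondominated solutions.

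## 2 Preliminaries

A set $D\subset Y$ is *pointed* if $D\cap(-D)\subset\{\mathbf 0\}$. For a value $D$ of $C$ we shall use the condition

$$(-\infty,0)k^0\cap D=\emptyset.\tag{1}$$

By (A2) we have $[0,+\infty)k^0\subset D$, so (1) holds whenever $D$ is pointed. Again by (A2), condition (1) gives

$$D+(0,+\infty)k^0\subset D\setminus\{\mathbf 0\}.\tag{2}$$

The following lemma will be applied with $D(x)=C(\bar y)$ in Section 3 and with $D(x)=C(f(x))$ in Section 4.

**Lemma 2.1.** *Assume (A1) and (A2), let $\bar x\in\Omega$ and put $\bar y:=f(\bar x)$. For each $x\in\Omega$ let $D(x)$ be a value of $C$ satisfying (1) and*

$$\bar y-\varepsilon k^0-f(x)\notin D(x)\setminus\{\mathbf 0\}.\tag{3}$$

*Suppose that the sets*

$$L(t):=\{x\in\Omega\mid \bar y-tk^0-f(x)\in D(x)\},\qquad t\ge0,$$

*are closed. Then there are $\tau\ge0$ and $x_\varepsilon\in L(\tau)$ such that*

(a) $\sqrt\varepsilon\,\|x_\varepsilon-\bar x\|\le\tau$ *and* $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon$;

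(b) *if $t>\tau$ and $x\in L(t)$, then $t<\tau+\sqrt\varepsilon\,\|x-x_\varepsilon\|$.*

**Proof.** If $x\in L(t)$ and $0\le s<t$, then $\bar y-sk^0-f(x)\in D(x)\setminus\{\mathbf 0\}$ by (2). Hence the sets $L(t)$ decrease as $t$ increases, and by (3) they are empty for $t>\varepsilon$. Also $\bar x\in L(0)$. For $\varepsilon=0$ we may therefore take $(x_\varepsilon,\tau)=(\bar x,0)$.

Let $\varepsilon>0$. Among the pairs $(x,t)$ with $x\in L(t)$, call $(x,t)$ a *successor* of $(u,s)$ if

$$\sqrt\varepsilon\,\|x-u\|\le t-s.$$

This relation is reflexive and transitive. Put $(x_0,t_0):=(\bar x,0)$. For $n\ge1$ choose a successor $(x_n,t_n)$ of $(x_{n-1},t_{n-1})$ with almost maximal second coordinate:

$$t\le t_n+1/n\quad\text{for every successor }(x,t)\text{ of }(x_{n-1},t_{n-1}).\tag{4}$$

This is possible because all second coordinates lie in $[0,\varepsilon]$. The $t_n$ increase to some $\tau\le\varepsilon$, and

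$$\sqrt\varepsilon\,\|x_m-x_n\|\le t_m-t_n\qquad(m\ge n).\tag{5}$$

By completeness, $(x_n)$ has a limit $x_\varepsilon$.

The closed set $L(t_n)$ contains $x_m$ for all $m\ge n$, so it contains $x_\varepsilon$. Since $D(x_\varepsilon)$ is closed, letting $n\to\infty$ gives $x_\varepsilon\in L(\tau)$. Letting $m\to\infty$ in (5) shows that $(x_\varepsilon,\tau)$ is a successor of every $(x_n,t_n)$. The case $n=0$, together with $\tau\le\varepsilon$, gives (a).

By transitivity and (4), every successor $(x,t)$ of $(x_\varepsilon,\tau)$ has $t\le t_n+1/n$ for all $n$, hence $t\le\tau$. This is (b). □

## 3 The principle for $\varepsilon k^0$-minimal solutions of (VVOP)

We begin with the solution concept, as used in [1].

**Definition 3.1.** Let $B:Y\rightrightarrows Y$. A point $z\in\Omega$ is *$\varepsilon k^0$-minimal* with respect to $B$, written $z\in\varepsilon k^0\text{-Min}(\Omega,f,B)$, if

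$$f(z)-\varepsilon k^0-f(x)\notin B(f(z))\setminus\{\mathbf 0\}\quad\text{for all }x\in\Omega.$$

For $\varepsilon=0$ we write $z\in\operatorname{Min}(\Omega,f,B)$.

**Theorem 3.2 (Variational principle for $\varepsilon k^0$-minimal solutions).** *Assume (A1) and (A2). Let $\bar x\in\varepsilon k^0\text{-Min}(\Omega,f,C)$, put $\bar y:=f(\bar x)$ and $\overline C:=C(\bar y)$, and let $B:Y\rightrightarrows Y$. Suppose that*

**(H1)** *$\overline C$ is pointed, or merely satisfies (1);*

**(H2)** *$\overline C+\big(B(f(x))\setminus\{\mathbf 0\}\big)\subset\overline C\setminus\{\mathbf 0\}$ for all $x\in\Omega$ with $\|x-\bar x\|\le\sqrt\varepsilon$;*

**(H3)** *the sets $\{x\in\Omega\mid f(x)\in\bar y-tk^0-\overline C\}$ are closed for all $t\ge0$.*

*Then there is $x_\varepsilon\in\Omega$ such that*

(i) $f(x_\varepsilon)\in\bar y-\overline C$ *and* $x_\varepsilon\in\varepsilon k^0\text{-Min}(\Omega,f,B)$;

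(ii) $\|x_\varepsilon-\bar x\|\le\sqrt\varepsilon$;

(iii) $x_\varepsilon\in\operatorname{Min}(\Omega,f_{\varepsilon k^0},B)$, *where* $f_{\varepsilon k^0}(x):=f(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|k^0$.

**Proof.** Apply Lemma 2.1 with $D(x)\equiv\overline C$; condition (3) is the $\varepsilon k^0$-minimality of $\bar x$. We obtain (ii) and

$$c:=\bar y-\tau k^0-f(x_\varepsilon)\in\overline C.$$

Adding $\tau k^0$ gives the first part of (i).

Note that $f_{\varepsilon k^0}(x_\varepsilon)=f(x_\varepsilon)$. So if the second part of (i) fails, or if (iii) fails, there is $x\in\Omega$ with

$$b:=f(x_\varepsilon)-sk^0-f(x)\in B(f(x_\varepsilon))\setminus\{\mathbf 0\},$$

where $s=\varepsilon$ or $s=\sqrt\varepsilon\,\|x-x_\varepsilon\|$, respectively. By (ii) and (H2),

$$\bar y-(\tau+s)k^0-f(x)=c+b\in\overline C\setminus\{\mathbf 0\}.\tag{6}$$

If $s=\varepsilon$, add $\tau k^0$ to (6). By (2) the result still lies in $\overline C\setminus\{\mathbf 0\}$, contradicting (3).

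If $s=\sqrt\varepsilon\,\|x-x_\varepsilon\|$, then $x\in L(\tau+s)$ by (6), and Lemma 2.1(b) forces $s=0$. Thus either $x=x_\varepsilon$, contradicting $b\ne\mathbf 0$, or $\varepsilon=0=s$, which is the case already excluded. □

The first corollary contains [1, Theorem 3.12]. That theorem assumes in addition that $Y$ is a Banach space and that $f$ is bounded from below.

**Corollary 3.3 (Nonsolid case).** *Assume (A1) and (A2), and let $\bar x\in\varepsilon k^0\text{-Min}(\Omega,f,C)$. Suppose that*

- *$\overline C:=C(f(\bar x))$ is a pointed convex cone;*
- *$C(f(x))\subset\overline C$ for all $x\in\Omega$ with $\|x-\bar x\|\le\sqrt\varepsilon$;*
- *the sets $\{x\in\Omega\mid f(x)\in y-\overline C\}$ are closed for all $y\in Y$.*

*Then the conclusions of Theorem 3.2 hold with $B=C$.*

**Proof.** (H1) and (H3) are immediate. A pointed convex cone satisfies $\overline C+(\overline C\setminus\{\mathbf 0\})\subset\overline C\setminus\{\mathbf 0\}$, which gives (H2). □

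The second corollary contains [1, Theorem 3.8] with (H3) as the semicontinuity assumption. We do not need the further assumptions made there: that $f$ is bounded from below, that $\mathbb Rk^0-\overline C=Y$, and that $B$ is cone-valued with $k^0\in\operatorname{int}B(\bar y)$.

**Corollary 3.4 (Solid case).** *Assume (A1) and (A2), let $\bar x\in\varepsilon k^0\text{-Min}(\Omega,f,C)$, put $\bar y:=f(\bar x)$, and let $B:Y\rightrightarrows Y$. Suppose that*

- *$\overline C:=C(\bar y)$ is pointed and $\overline C+(B(\bar y)\setminus\{\mathbf 0\})\subset\operatorname{int}\overline C$;*
- *$B(f(x))\subset B(\bar y)$ for all $x\in\Omega$ with $\|x-\bar x\|\le\sqrt\varepsilon$;*
- *(H3) holds.*

*Then the conclusions of Theorem 3.2 hold.*

**Proof.** Since $\mathbf 0\in\operatorname{bd}\overline C$, we have $\operatorname{int}\overline C\subset\overline C\setminus\{\mathbf 0\}$. This gives (H2). □

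**Remark 3.5.** In place of (H3), assumption (A6′) of [1, Theorem 3.8] asks that the uncentered sets

$$M(t):=\{x\in\Omega\mid f(x)\in tk^0-\overline C\},\qquad t\in\mathbb R,$$

be closed. This implies (H3) when $\bar y\in\mathbb Rk^0$, for instance when $f(\bar x)=\mathbf 0$.

The proof in [1], however, uses the lower semicontinuity of the scalarization of $f-\bar y$, and the sets in (H3) are sublevel sets of that function. So that proof needs (H3) as well. The next example shows that no proof can work from the assumptions as printed.

**Example 3.6.** Let $X=\mathbb R$, $\Omega=[-2,2]$, $Y=\mathbb R^2$, $k^0=(1,1)$, $\varepsilon=1$ and $\bar x=0$. Take $C\equiv\mathbb R^2_+$, $B\equiv\{\mathbf 0\}\cup\operatorname{int}\mathbb R^2_+$, and

$$f(x)=\begin{cases}(2x+4,\;2x+4),&x\le-\tfrac12,\\[2pt](2x+4,\;2x),&x>-\tfrac12.\end{cases}$$

All conditions of [1, Theorem 3.8] on $C$, $B$ and $k^0$ hold. The function is bounded from below, since $f(\Omega)\subset(0,-1)+\mathbb R^2_+$. The point $\bar x$ is $\varepsilon k^0$-minimal, since $f(0)-k^0=(3,-1)$ and $f_2>-1$ on $\Omega$. As $f_2\le f_1$, the sets $M(t)=\{x\in\Omega\mid 2x+4\le t\}$ are closed.

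Now let $z\in[-1,1]$ be any point allowed by (ii). For small $\eta>0$, the point $z-\eta$ lies in $\Omega$ and in the same branch of $f$ as $z$. Hence

$$f(z)-\big(f(z-\eta)+\eta k^0\big)=\eta k^0\in B(f(z))\setminus\{\mathbf 0\}.$$

Thus no point satisfies both (ii) and (iii). Here (H3) fails, because the set for $t=0$ is $\{-2\}\cup(-\frac12,0]$.

The example also applies to Theorem 3.4 in the arXiv version of [3], which retains the uncentered sets.

## 4 The principle for $\varepsilon k^0$-nondominated solutions

For nondominated solutions, the ordering set is attached to the competing point.

**Definition 4.1.** A point $z\in\Omega$ is *$\varepsilon k^0$-nondominated*, written $z\in\varepsilon k^0\text{-ND}(\Omega,f,C)$, if

$$f(z)-\varepsilon k^0-f(x)\notin C(f(x))\setminus\{\mathbf 0\}\quad\text{for all }x\in\Omega.$$

The conclusions of [1, Theorem 4.7] are expressed through the function

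$$h(x):=\inf\{r\in\mathbb R\mid\bar y+rk^0-f(x)\in C(f(x))\},\qquad\inf\emptyset:=+\infty,$$

which is denoted there by $\varphi_{\bar y,C,k^0}\circ f$. We use only its definition.

**Theorem 4.2 (Variational principle for $\varepsilon k^0$-nondominated solutions).** *Assume (A1) and (A2), let $\bar x\in\varepsilon k^0\text{-ND}(\Omega,f,C)$ and put $\bar y:=f(\bar x)$. Suppose that*

- *$C(y)$ satisfies (1) for all $y\in f(\Omega)$;*
- *$f$ is continuous on $\Omega$;*
- *the graph of $C$ over $f(\Omega)$ is sequentially closed in $f(\Omega)\times Y$.*

*Then there is $x_\varepsilon\in\Omega$ such that*

(i) $h(x_\varepsilon)+\sqrt\varepsilon\,\|\bar x-x_\varepsilon\|\le h(\bar x)$;

(ii) $\|\bar x-x_\varepsilon\|\le\sqrt\varepsilon$;

(iii) *$x_\varepsilon$ minimizes $h+\sqrt\varepsilon\,\|\cdot-x_\varepsilon\|$ over $\Omega$.*

**Proof.** Apply Lemma 2.1 with $D(x)=C(f(x))$. Condition (3) is the nondominatedness of $\bar x$. Each $L(t)$ is closed, being the preimage of the graph under the continuous map $x\mapsto(f(x),\bar y-tk^0-f(x))$ on the closed set $\Omega\subset X$.

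We have $h(\bar x)=0$ by (1) and $\mathbf 0\in C(\bar y)$. Also $h(x_\varepsilon)\le-\tau$, because $x_\varepsilon\in L(\tau)$. So Lemma 2.1(a) gives (i) and (ii).

Let $x\in\Omega$ and $\bar y+rk^0-f(x)\in C(f(x))$. Then

$$-r\le\tau+\sqrt\varepsilon\,\|x-x_\varepsilon\|.$$

This is trivial if $-r\le\tau$, and otherwise it follows from Lemma 2.1(b) with $t=-r$. Taking the infimum over $r$ gives

$$h(x)+\sqrt\varepsilon\,\|x-x_\varepsilon\|\ge-\tau\ge h(x_\varepsilon),$$

which is (iii). □

**Remark 4.3.** The three hypotheses of Theorem 4.2 follow from (C1), (A6‴) and (C3) of [1], respectively. Hence Theorem 4.2 contains [1, Theorem 4.7], and the assumptions (A5) and (C4) of that theorem can be omitted.
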